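# Parallel Rounding for Submodular Maximization over Matroids in Logarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm with low adaptivity evaluates its submodular objective in few sequential rounds. To run in parallel, it must also consult the side constraint in few rounds. For general matroids, the known algorithms with ratio close to $1-1/e$ miss this second requirement, because they end with a sequential rounding phase.

We remove this bottleneck. Fix $\varepsilon>0$. Given a point $x$ in the polytope of any matroid on $n$ elements, our algorithm returns a random independent set after $O(\log n)$ rounds of polynomially many rank queries. For all non-negative submodular functions at once, the expected value of this set is at least $1-\varepsilon$ times the multilinear extension at $x$. We also reduce the adaptivity of finding $x$ from $O(\log^2 n)$ to $O(\log n)$.

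Together, these results give expected ratio $1-1/e-\varepsilon$ for monotone objectives and $1/e-\varepsilon$ for non-monotone ones, in $O(\log n)$ rounds of value and rank queries. This number of rounds is optimal up to a factor $O(\log\log n)$. With an independence oracle in place of the rank oracle, the round complexity is that of finding one base, up to a factor $O(\log n)$.

## 1 Introduction

Data summarization and experimental design are commonly modeled as submodular maximization under side constraints. Matroids are the basic family of such constraints. For a monotone objective and a matroid, the best ratio achievable with polynomially many queries is $1-1/e$ (Nemhauser and Wolsey, 1978; Calinescu et al., 2011). The standard algorithm has two phases. It maximizes the multilinear extension over the matroid polytope, and it then rounds the fractional point by pipage rounding or swap rounding (Calinescu et al., 2011; Chekuri et al., 2010).

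Balkanski and Singer (2018) proposed to count the sequential rounds of value queries. They showed that a constant ratio needs $\Omega(\log n/\log\log n)$ rounds, even for a cardinality constraint. For matroids, Balkanski et al. (2019), Chekuri and Quanrud (2019) and Ene et al. (2019) carried out the first phase in $O(\log^2 n)$ rounds.

Rounding makes no value queries, so it is free in this accounting. However, it performs one exchange after another, and each exchange depends on earlier answers of the matroid oracle. Chekuri and Quanrud (2019) asked for which matroids two independent sets can be merged at random in parallel. To our knowledge, no ratio above $1/2$ is known for general matroids in poly-logarithmically many rounds of value and rank queries.

Quinzan et al. (2021) studied non-monotone objectives under $p$-systems and $p$-extendible systems. They counted the rounds of the constraint oracle next to those of the value oracle, and the former dominate their bounds. Their accounting is our starting point. For matroids, which are the case $p=1$, we ask whether the ratio has to suffer when both oracles are charged.

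**Table 1:** Algorithms that return an independent set of a general matroid of rank $r$ on $n$ elements. The parameter $\varepsilon$ is fixed, and it is subtracted from every ratio.

| Algorithm | Monotone | Non-monotone | Value rounds | Constraint rounds |
|---|---|---|---|---|
| This work | $1-1/e$ | $1/e$ | $O(\log n)$ | $O(\log n)$, rank |
| Balkanski et al. (2019), with rounding | $1-1/e$ | – | $O(\log n\log r)$ | polynomial |
| Ene et al. (2019), with rounding | $1-1/e$ | $1/e$ | $O(\log^2 n)$ | polynomial |
| Chekuri and Quanrud (2019), without rounding | $1/2$ | $3-2\sqrt2$ | $O(\log^2 n)$ | polylog, rank |
| Quinzan et al. (2021), stated bounds for $p=1$ | $1/4$ | $1/4$ | $O(\log n\log^2 r)$ | $\tilde O(\sqrt n)$, independence |

**Our contribution.** We show that every point of every matroid polytope can be rounded in $\varepsilon^{-O(1)}\log n$ rounds of rank queries, at the loss of a factor $1-\varepsilon$ (Theorem 1). The procedure never looks at the objective. Up to this factor, it answers the question of Chekuri and Quanrud for all matroids.

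The difficulty is to make many exchanges at once. Inserting a random batch of elements is easy, but the displaced elements may be strongly correlated, and losing them together can be expensive. We therefore sample the candidates for insertion and the candidates for removal independently. We arrange many such samples as the rows and columns of a grid, and we choose an exchange in every cell so that all rows and all columns are balanced. This takes only linear optimization over the matroid. The exchange in a random cell is then nearly uncorrelated on both sides.

We also speed up the first phase to $\varepsilon^{-O(1)}\log n$ value rounds, for every solvable polytope in the sense of Section 2 (Theorem 2). For a matroid, the same number of rank rounds suffices. Combining the two phases gives the first row of Table 1 (Theorem 3).

Several ingredients are borrowed. The schedule by which fractional mass is replaced with an integral set is modeled on the Poisson swap process of Ganz Rozenman et al. (2026). The last rounding step computes the contention resolution scheme of Chekuri et al. (2014) by multiplicative weights. The outer loop of the first phase is the measured continuous greedy algorithm of Feldman et al. (2011). Its inner loop takes small multiplicative steps, as parallel LP solvers do (Luby and Nisan, 1993). Smoothing an objective by subsampling appears in Filmus and Ward (2014).

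Section 2 sets up the problem and Section 3 presents the algorithms. Sections 4–6 state the guarantees, and Section 7 concludes.

## 2 Problem Description

**Submodularity.** Let $V$ be a set of $n$ elements. A function $f\colon 2^V\to\mathbb R_{\ge0}$ is *submodular* if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq V$. All objectives in this paper are non-negative. For $y\in[0,1]^V$, we write $Y\sim y$ for a random set that contains each $e$ independently with probability $y_e$. The *multilinear extension* of $f$ is $F(y)=\mathbb E_{Y\sim y}f(Y)$.

**Matroids.** Let $M=(V,\mathcal I)$ be a matroid with rank function $\mathrm{rk}$. We delete its loops. Its polytope $P(M)$ is the convex hull of the indicator vectors $1_S$ with $S\in\mathcal I$.

**Problem 1.** *Given $f$ and $M$, find $S\in\mathcal I$ maximizing $f(S)$.*

We write $\mathrm{OPT}$ for an optimal set.

**Solvable polytopes.** We call a polytope $P\subseteq[0,1]^V$ *solvable* if it is down-closed, it contains the unit vectors, and linear functions can be maximized in polynomial time over every set $\{v\in P: v\le c\}$. Examples are given by packing constraints and by intersections of matroid polytopes, provided that all singletons are feasible.

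**Adaptivity.** A *round* consists of $(n/\varepsilon)^{O(1)}$ queries that depend only on the answers from earlier rounds and on internal randomness. The value, rank and independence oracles return $f(S)$, $\mathrm{rk}(S)$ and whether $S\in\mathcal I$, respectively. Arithmetic and sampling have unit cost.

**Notation.** Inequalities and absolute values of vectors are coordinate-wise. We write $a\circ b$ for the coordinate-wise product, $a\oplus b=a+b-a\circ b$, and $f(e\mid S)=f(S+e)-f(S)$. The parameter $\varepsilon$ is at most $1/10$, and $u$ always denotes a fresh uniform random number in $[1-2\varepsilon,1-\varepsilon]$. The *smoothing* of a multilinear extension $F$ is
$$G(y)=\mathbb E_u F(uy).$$

## 3 Algorithms

Algorithms 1 and 2 form the rounding phase. Algorithms 3 and 4 compute the fractional point. We first describe two sub-routines.

**GREEDY.** Given a set $Y$ and an order $\sigma$, this sub-routine keeps each element of $Y$ that is not spanned by its predecessors in $Y$. It needs one round, in which it queries the ranks of all prefixes. In the same way, a maximum-weight independent set of any minor of $M$ is found in one round.

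**HEDGE.** This is the multiplicative weights method with accuracy $\alpha$ on $m$ tests (Arora et al., 2012). It runs for $O(\alpha^{-2}\log(2m))$ iterations. In each iteration it proposes a probability vector $\mu$ on the tests, and it then receives a vector $\ell\in[-1,1]^m$ of test values. At the end, the average value of every test is at most $\alpha$ plus the average of $\langle\mu,\ell\rangle$.

**GRID-EXCHANGE.** This algorithm moves an independent set $S$ a small step towards $x\in P(M)$. It uses an $N\times N$ grid, where $N$ is a sufficiently large polynomial in $n/\eta$. Row $k$ carries a set $R_k\subseteq S$, and column $l$ carries a set $A_l\subseteq V\setminus S$. Rows and columns are called *lines*. A *table* assigns to every cell an independent set $S_{kl}$ with
$$S\setminus R_k\subseteq S_{kl}\subseteq S\cup A_l .$$
If the set of a line $L$ contains $e$, let $c(L,e)$ be the fraction of cells of $L$ with $e\in S_{kl}\triangle S$. Let $c(e)$ be the average of $c(L,e)$ over these lines. With the targets $\pi_e$ defined below, the *tests* are
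$$c(L,e)-2\eta,\qquad c(e)-\pi_e,\qquad \pi_e-c(e).$$

> **Algorithm 1:** GRID-EXCHANGE$(S,x,\eta)$
> 1. Set $\delta=\eta^2$ and $\theta=1-3\eta$.
> 2. For $e\in S$, set $q_e=\eta$ and $\pi_e=\delta(1-\theta x_e)/q_e$. For $e\notin S$, set $q_e=1-\exp(-\eta x_e)$ and $\pi_e=\delta\theta x_e/q_e$.
> 3. Draw all $R_k$ and $A_l$, including each eligible element $e$ independently with probability $q_e$. If some element is in none of these sets, return $S$.
> 4. Run HEDGE with accuracy $\delta$. In each iteration, choose a table that minimizes the $\mu$-weighted sum of the tests.
> 5. If the average of some test over these tables exceeds $2\delta$, return $S$.
> 6. Choose one of the tables and one cell uniformly at random, and return its entry.

**PAR-ROUNDING.** This algorithm maintains the point $t1_S+(1-t)x$ while $t$ grows from almost $0$ to almost $1$. It then samples from this point and resolves the few remaining conflicts.

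The order for the last step comes from FAIR-ORDER$(S,x,\tau)$. Put $\bar y_e=1$ for $e\in S$ and $\bar y_e=2\tau x_e$ otherwise. For an order $\sigma$, let $\ell_e(\sigma)$ be the probability that $e$ is spanned by its predecessors in a set $\bar Y\sim\bar y$. The sub-routine runs HEDGE with accuracy $\tau$ and one test per element. In each iteration it sorts the elements by decreasing $\mu_e/\bar y_e$, and it estimates all $\ell_e(\sigma)$ by sampling. It returns one of these orders uniformly at random.

> **Algorithm 2:** PAR-ROUNDING$(x,\varepsilon)$
> 1. Restrict $V$ to the support of $x$. Replace $x$ by $(1-\varepsilon)x+(\varepsilon^2/n)1_V$.
> 2. Set $\tau=\varepsilon^2$, $\eta=\varepsilon^9$, $\delta=\eta^2$, $t=\tau$ and $S=\emptyset$.
> 3. While $t/(1-\delta)\le1-\tau$: set $S\leftarrow$ GRID-EXCHANGE$(S,x,\eta)$ and $t\leftarrow t/(1-\delta)$.
> 4. Set $\sigma\leftarrow$ FAIR-ORDER$(S,x,\tau)$.
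> 5. Draw $Y\sim u\,(t1_S+(1-t)x)$ and return GREEDY$(Y,\sigma)$.

**CAPPED-ASCENT.** This is a Frank–Wolfe method over $P$ in which every coordinate changes by a factor close to $1$ per step. Its direction comes from CAPPED-STEP$(w,z)$, which has two versions.

- For a solvable polytope, it returns a maximizer of $\langle w,v\rangle$ over $\{v\in P: v\le z/\varepsilon^2\}$.
- For a matroid, it draws polynomially many sets $Y\sim\min(1,z/\varepsilon^2)$. It runs GREEDY on the elements of positive weight in each, by decreasing weight. It returns the average of the resulting indicator vectors.

> **Algorithm 3:** CAPPED-ASCENT$(H,\varepsilon)$
> 1. Let $G$ be the smoothing of $H$. Set $\beta=\varepsilon^8$, $K=\lceil\varepsilon^{-9}\ln(3n)\rceil$ and $z_1=1_V/n$.
> 2. For $k=1,\dots,K$: compute an estimate $w$ of $\nabla G(z_k)$, set $v\leftarrow$ CAPPED-STEP$(w,z_k)$, and set
> $$z_{k+1}=(1-\beta)z_k+\beta\bar v_k,\qquad \bar v_k=(1-\varepsilon^2)v+(\varepsilon^2/n)1_V .$$
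> 3. Return one of $z_1,\dots,z_K$ uniformly at random.

**PAR-GREEDY.** This algorithm has $1/\kappa$ stages, where $1/\kappa\ge4$ is an integer.

> **Algorithm 4:** PAR-GREEDY$(f,\kappa)$
> 1. Set $y=0$ and $\varepsilon=\kappa^2$.
> 2. Repeat $1/\kappa$ times: let $H(z)=F(y\oplus\kappa z)$, compute $z\leftarrow$ CAPPED-ASCENT$(H,\varepsilon)$, and set $y\leftarrow y\oplus\kappa uz$.
> 3. Return $y$.

## 4 Analysis for the Rounding

All proofs are in the appendix. In the theorems, the algorithms are run with a parameter that is a small constant multiple of the stated $\varepsilon$.

**Theorem 1.** *Let $M$ be any matroid, and let $x\in P(M)$ be given as a vector. Algorithm 2 uses $\varepsilon^{-O(1)}\log n$ rounds of rank queries and no value queries. It returns a random $I\in\mathcal I$ such that*
$$\mathbb E f(I)\ge(1-\varepsilon)F(x)$$
*for every non-negative submodular function $f$.*

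No decomposition of $x$ into independent sets is needed. The choice $x=(1_{I_1}+1_{I_2})/2$ merges two independent sets. Applying the theorem to the indicator functions of $e\in I$ and of $e\notin I$ gives $|\Pr(e\in I)-x_e|\le\varepsilon$.

Theorem 1 is proved in Appendix C. It rests on the following lemma, proved in Appendix B.

**Lemma 1.** *Let $S\in\mathcal I$, $\eta\le1/10$, and $x\in P(M)$ with $x\ge(\eta/n)1_V$. Algorithm 1 uses $O(\eta^{-4}\log(n/\eta))$ rank rounds and returns some $S'\in\mathcal I$. Jointly with $S'$, one can define sets $R\subseteq S$ and $A\subseteq V\setminus S$ that contain each eligible element $e$ independently with probability $q_e$, such that:*

*(a) $S\setminus R\subseteq S'\subseteq S\cup A$;*

*(b) $\Pr(e\notin S'\mid R)\le3\eta$ for $e\in S$, and $\Pr(e\in S'\mid A)\le3\eta$ for $e\notin S$;*

*(c) $\big|\mathbb E1_{S'}-(1-\delta)1_S-\delta x\big|\le6\eta\delta\,(1_S+x)$.*

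Property (c) makes the point $t1_S+(1-t)x$ almost a martingale. Properties (a) and (b) control the correlations. The removed elements lie in a sparse independent sample, and conditioning on that whole sample does not single any of them out. The same holds for the inserted elements.

## 5 Analysis for the Maximization

Algorithm 3 finds a point that is almost stationary once a random set of coordinates is ignored. Each coordinate is ignored with small probability, which costs little by submodularity.

**Lemma 2.** *Let $P$ be solvable. Let $H$ be the multilinear extension of a non-negative submodular function, with $H\le\Lambda$ on $P$, and let $G$ be its smoothing. Suppose that, with probability at least $1-\varepsilon/2$, all gradient estimates have error at most $\varepsilon\Lambda/n$ in each coordinate. Then Algorithm 3 returns a point $z\in P$. Jointly with $z$, one can define a set $Q\subseteq V$ with $\Pr(e\in Q)\le10\varepsilon$ for all $e$, such that every $o\in P$ satisfies*
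$$\mathbb E\,\langle\nabla G(z),\,o\circ1_{V\setminus Q}\rangle\le\mathbb E\,G(z)-G(0)+O(\varepsilon)\Lambda .$$

The proof is in Appendix D. The next two theorems are derived in Appendix E.

**Theorem 2.** *Let $f$ be non-negative and submodular, and let $P$ be solvable. Algorithm 4 uses $\varepsilon^{-O(1)}\log n$ value rounds and returns $y\in P$ with $\mathbb EF(y)\ge(1/e-\varepsilon)\max_PF$. If $f$ is monotone, the factor is $1-1/e-\varepsilon$. For $P=P(M)$, the algorithm accesses $M$ through $\varepsilon^{-O(1)}\log n$ rank rounds.*

For $m$ packing constraints, this adaptivity is independent of $m$. The bounds of Ene et al. (2019) have an additional factor of at least $\log m$.

**Theorem 3.** *For every matroid and every non-negative submodular $f$, Algorithm 4 followed by Algorithm 2 uses $\varepsilon^{-O(1)}\log n$ rounds of value and rank queries. It returns $I\in\mathcal I$ with*
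$$\mathbb Ef(I)\ge\begin{cases}(1-1/e-\varepsilon)\,f(\mathrm{OPT})&\text{if $f$ is monotone,}\\ (1/e-\varepsilon)\,f(\mathrm{OPT})&\text{otherwise.}\end{cases}$$

For fixed $\varepsilon$, the number of rounds matches the lower bound of Balkanski and Singer (2018) up to a factor $O(\log\log n)$.

Between rounds, the algorithm only samples, sorts, adds and updates weights coordinate-wise. For fixed $\varepsilon$, it thus has polynomial work and poly-logarithmic depth whenever $f$ and $\mathrm{rk}$ can be evaluated within such bounds. This includes coverage and cut functions over graphic matroids and over explicitly represented linear matroids (Mulmuley, 1987).

## 6 Adaptivity of the Independence Oracle

We now turn to the oracle model of Quinzan et al. (2021).

**Theorem 4.** *Consider a minor-closed class of matroids, given by independence oracles, and a non-decreasing function $B(n)\ge1$.*

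*(a) Suppose that a base can be found in $B(n)$ rounds with probability at least $1/2$. Then the ratios of Theorem 3 are achievable with $\varepsilon^{-O(1)}\log n$ value rounds and $\varepsilon^{-O(1)}B(n)\log n$ independence rounds.*

*(b) Suppose that a constant expected ratio for $f(S)=|S|$ is achievable in $B(n)$ rounds. Then a base can be found in $O(B(n)\log n)$ rounds with probability at least $1/2$.*

The proof is in Appendix F. For general matroids, part (a) applies with $B(n)=O(\sqrt n)$ (Karp et al., 1988) and with $B(n)=\tilde O(n^{7/15})$ (Khanna et al., 2025). Any faster algorithm for finding a base carries over directly. A constant ratio needs $\tilde\Omega(n^{1/3})$ independence rounds (Karp et al., 1988; Balkanski et al., 2019), so Theorem 3 cannot hold with this weaker oracle.

## 7 Conclusion

For a matroid with a rank oracle, the ratio $1-1/e-\varepsilon$ for monotone objectives is achievable in logarithmically many rounds, with every oracle call counted. The rounding is oblivious to the objective, so it also applies to any better fractional algorithm for non-monotone functions.

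Our results are theoretical. The exponent of $1/\varepsilon$ is large, about $54$ in Theorem 1, and we have not tried to reduce it. We do not know whether rounding with no loss is possible in poly-logarithmically many rank rounds. Our rounding uses the exchange property of matroids, and it does not cover $p$-systems with $p>1$.

# Appendix

## A Preliminary Results

We use the following known facts, where $f$ is non-negative and submodular.

**Fact 1** (Calinescu et al., 2011). The derivative $\partial_eF$ does not depend on coordinate $e$, and $y\le y'$ implies $\nabla F(y)\ge\nabla F(y')$. Hence $F$ is concave along non-negative directions, and $F(sy)\ge sF(y)$ for $s\in[0,1]$.

**Fact 2** (Buchbinder et al., 2014, Lemma 2.2). If a random set $D$ contains each element with probability at most $q$, then $\mathbb Ef(D)\ge(1-q)f(\emptyset)$. The elements need not be independent. The fact also applies to $D\mapsto f(O\cup D)$ and $D\mapsto f(O\setminus D)$. In particular, $F(a\oplus b)\ge(1-\|b\|_\infty)F(a)$.

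**Fact 3** (Feige et al., 2011, Theorem 2.1). A uniformly random subset of $Y$ has expected value at least $\frac14\max_{U\subseteq Y}f(U)$.

**Fact 4** (Brualdi, 1969). For any two bases $B,B'$ of a matroid there is a bijection $\phi\colon B\to B'$, equal to the identity on $B\cap B'$, such that $B'-\phi(e)+e$ is a base for every $e\in B$.

The smoothing $G$ of $F$ is multilinear. On $[0,1+\varepsilon]^V$ it is non-negative and has the properties in Fact 1. It is also stable under small multiplicative changes.

**Lemma 3.** *Let $y\in[0,1]^V$ and $0\le\gamma\le\varepsilon/2$.*

*(a) $F(sy)\le G(y)/\varepsilon$ for all $s\in[0,1]$.*

*(b) $\langle y,|\nabla G(y)|\rangle\le2G(y)/\varepsilon$.*

*(c) The vector $\Gamma=\nabla G((1-\gamma)y)-\nabla G((1+\gamma)y)$ is non-negative, and $\langle y,\Gamma\rangle\le6\gamma G(y)/\varepsilon^3$.*

*(d) If $|d|\le\gamma y$, then $|G(y+d)-G(y)-\langle\nabla G(y),d\rangle|\le6\gamma^2G(y)/\varepsilon^3$.*

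*Proof.* The function $\varphi(s)=F(sy)$ is concave and non-negative on $[0,1]$. Let $m$ be its maximum. Then $\varphi(u)\ge\min(u,1-u)\,m\ge\varepsilon m$, which gives (a).

For (b), let $J$ be the set of coordinates with $\partial_eG(y)>0$. Concavity gives
$$0\le G(y-y\circ1_J)\le G(y)-\sum_{e\in J}y_e\partial_eG(y),$$
$$0\le G(y+\varepsilon y\circ1_{V\setminus J})\le G(y)+\varepsilon\sum_{e\notin J}y_e\partial_eG(y).$$
So the left side of (b) is at most $(1+1/\varepsilon)G(y)$.

For (c), put $\psi(c)=G(cy)$, so that $\langle y,\Gamma\rangle=\psi'(1-\gamma)-\psi'(1+\gamma)$. Concavity gives $-m/(1-s)\le\varphi'(s)\le m/s$. If $|c-1|\le\varepsilon/2$, then $c(1-2\varepsilon)\ge1/2$ and $c(1-\varepsilon)\le1-\varepsilon/2$. Therefore
$$-\psi''(c)\le-\mathbb E_u\varphi''(cu)=\frac{\varphi'(c(1-2\varepsilon))-\varphi'(c(1-\varepsilon))}{c\varepsilon}\le\frac{2m+2m/\varepsilon}{c\varepsilon}\le\frac{3m}{\varepsilon^2}.$$
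Integrating and applying (a) proves (c).

For (d), the segment from $y$ to $y+d$ lies between $(1-\gamma)y$ and $(1+\gamma)y$. On it, the gradient differs from $\nabla G(y)$ by at most $\Gamma$. The error is thus at most $\langle|d|,\Gamma\rangle\le\gamma\langle y,\Gamma\rangle$. ∎

## B Proof of Lemma 1

### B.1 Additional Lemmas

We first show that a good exchange exists. The process in the proof is sequential, and the algorithm never runs it.

**Lemma 4.** *Let $R\subseteq S$ and $A\subseteq V\setminus S$ be drawn independently, with the probabilities $q_e$ of Algorithm 1. There is a random $S^*\in\mathcal I$ with $S\setminus R\subseteq S^*\subseteq S\cup A$ such that:*

- *$\Pr(e\notin S^*\mid R)\le2\eta$ for $e\in S$, and $\Pr(e\in S^*\mid A)\le2\eta$ for $e\notin S$;*
- *$\Pr(e\in S^*\triangle S)=q_e\pi_e$ for all $e$.*

*Proof.* Write $x=\sum_T\lambda_T1_T$ as a convex combination of independent sets. Add free dummy elements to $M$ and truncate to the original rank. Pad $S$ and every $T$ with dummies of their own, so that all of them become bases. Extend $x$, $R$ and $A$ to the dummies by the same rules. Deleting the dummies at the end preserves all claims.

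*The process.* Give each pair $(T,i)$ with $i\in T$ a Poisson clock of rate $\lambda_T$. The clocks run during $[0,\eta]$, independently of each other and of $R$. Let $A$ be the set of $i\notin S$ for which some clock rings. The clocks of $i$ have total rate $x_i$, so $A$ has the required law.

We maintain an independent set $C$. For $B=S$ and for every $B=T$, we also maintain a subset $B^\circ\subseteq B$ that is a base of $M/C$. Initially $C=\emptyset$ and $B^\circ=B$. Let $\phi_{B,B'}\colon B^\circ\to B'^\circ$ be bijections as in Fact 4, chosen by a fixed rule from the current sets. To *commit* an element $e\in B^\circ$ means to add it to $C$ and to delete $\phi_{B,B'}(e)$ from every $B'^\circ$. This preserves the invariant.

A ring of $(T,i)$ is ignored if $i\notin T^\circ$. Otherwise, we *examine* $j=\phi_{T,S}(i)$.

- If $i\notin S$, no clock of $i$ has rung before, and $j\in R$, we commit $i\in T^\circ$.
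- In all other cases we commit $j\in S^\circ$.

In both cases $j$ leaves $S^\circ$. At time $\eta$ we put $S^*=C\cup S^\circ$. This is a base with $S\setminus R\subseteq S^*\subseteq S\cup A$.

*Conditional probabilities.* The process does not read the event $j\in R$ before it examines $j$, and it examines $j$ at most once. Hence, given all clocks and the past, the examined element lies in $R$ with probability $\eta$. An element $i\notin S$ can enter only at its first ring, so $\Pr(i\in S^*\mid A)\le\eta$.

Given $R$, each $j\in S^\circ$ is examined at rate $\sum_T\lambda_T=1$, because the maps are bijections. So $\Pr(j\notin S^*\mid R)\le\eta$.

*Marginals.* Fix $b\in B^\circ$. For each $T$, at most two clocks $(T,i)$ can currently cause the deletion of $b$ from $B^\circ$. They are given by $\phi_{T,B}(i)=b$ and by $\phi_{S,B}(\phi_{T,S}(i))=b$. So $b$ is deleted at rate at most $2$, and it survives until time $\eta$ with probability at least $1-2\eta$. For $i\notin S$ we get
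$$\Pr(i\in S^*)=\eta\int_0^\eta\sum_{T\ni i}\lambda_T\Pr\big(\text{at time $s$, $i\in T^\circ$ and no clock of $i$ has rung}\big)\,ds\ \ge\ \delta(1-3\eta)x_i .$$
Now let $j\in S$. If $j\in S^\circ\cap T^\circ$, then its preimage under $\phi_{T,S}$ is $j$ itself, so a clock of $T$ cannot exclude $j$ from $S^*$. Therefore
$$\Pr(j\notin S^*)\le\eta\int_0^\eta\sum_T\lambda_T\Pr(j\notin T^\circ\text{ at time }s)\,ds\le\delta(1-x_j+2\eta x_j)\le\delta(1-\theta x_j).$$

*Thinning.* We turn both bounds into equalities. Delete each $i\in S^*\setminus S$ independently, with the probability that makes its marginal equal to $\delta\theta x_i$. Delete each $j\in R\cap S^*$ independently, with the probability that makes $\Pr(j\notin S^*)=\delta(1-\theta x_j)$. Before thinning, $\Pr(j\in R\cap S^*)\ge\eta(1-\eta)$, so this deletion probability is at most $\eta/(1-\eta)$. Afterwards $\Pr(j\notin S^*\mid R)\le\eta+(1-\eta)\frac{\eta}{1-\eta}=2\eta$. ∎

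### B.2 Proof of Lemma 1

*A good table exists.* Draw each $S_{kl}$ independently from the law of $S^*$ given $R=R_k$ and $A=A_l$. Since $R$ and $A$ are independent, the entries of row $k$ are, given $R_k$, independent samples from the law of $S^*$ given $R=R_k$. The same holds for columns.

By Hoeffding's inequality, with high probability each $c(L,e)$ is within $\delta/2$ of the conditional probability of $e\in S^*\triangle S$ given the set of $L$. This probability is at most $2\eta$.

We have $q_e\ge\eta^2/(2n)$, and with high probability at least $q_eN/2$ lines contain $e$. Given which lines these are, their conditional probabilities are independent variables in $[0,1]$ with mean $\pi_e$. With high probability their average is within $\delta/2$ of $\pi_e$.

There are $O(nN)$ bad events, each of probability $\exp(-\Omega(\eta^6N/n))$. For a large enough $N=(n/\eta)^{O(1)}$, the following thus holds with probability at least $1-\eta^4/n$: Step 3 does not return, and some table has all tests at most $\delta$.

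*HEDGE finds a good mixture.* The tests take values in $[-1,1]$, and they are affine in the vectors $1_{S_{kl}}$. Minimizing their weighted sum therefore splits over the cells. In cell $(k,l)$ it asks for a maximum-weight independent subset of $R_k\cup A_l$ in $M/(S\setminus R_k)$. All cells are solved in one rank round, and there are $O(\delta^{-2}\log(nN))$ iterations. If a good table exists, every iteration has weighted sum at most $\delta$. Then all averaged tests are at most $2\delta$, and Step 5 does not return.

*The three properties.* Choose the random cell $(k,l)$ even when the algorithm returns early, and put $R=R_k$ and $A=A_l$. These sets have the required law, and (a) holds.

Condition on all sampled sets and on $k$. An element of $S$ is then removed with probability at most $2\eta+2\delta\le3\eta$. This is trivially true after an early return. Conditioning on $l$ instead treats the insertions, and (b) follows.

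The expected fraction of eligible lines that contain $e$ is $q_e$. Hence
$$|\Pr(e\in S'\triangle S)-q_e\pi_e|\le2\delta q_e+\eta^4/n .$$
Here $q_e\le\eta(1_S+x)_e$ and $\eta^4/n\le\eta\delta x_e$. The probabilities $q_e\pi_e$ correspond to the mean vector $(1-\delta)1_S+\delta\theta x$. Since $1-\theta=3\eta$, we obtain (c). ∎

## C Proof of Theorem 1

Fix any non-negative submodular $f$, and let $G$ be the smoothing of $F$. In Section C.1, $x$ denotes the vector after Step 1 of Algorithm 2. It lies in $P(M)$ because $1_V/n\in P(M)$, and it satisfies the hypothesis of Lemma 1.

### C.1 Additional Lemmas

**Lemma 5.** *Suppose that one iteration of Step 3 changes $(S,t)$ into $(S',t')$. Put $y=t1_S+(1-t)x$ and $y'=t'1_{S'}+(1-t')x$. Then, given $S$,*
$$\mathbb E\,G(y')\ge(1-72\delta\varepsilon^2)\,G(y).$$

*Proof.* Put $\hat y=t'1_S+(1-t')x$ and $g=\nabla G(\hat y)$. Since $t=(1-\delta)t'$ and $t'\in[\tau,1-\tau]$, we have
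$$y-\hat y=t'\delta\,(x-1_S),\qquad 1_S+x\le\hat y/\tau. \tag{1}$$

Take $R$ and $A$ from Lemma 1. By Lemma 1(a), the segment from $\hat y$ to $y'$ lies between $y^-=\hat y-t'1_R$ and $y^+=\hat y+t'1_A$. Both points are in $[0,1]^V$. Integrating the gradient along this segment gives
$$G(y')\ge G(\hat y)+\langle g,y'-\hat y\rangle-\sum_{i\in S'\setminus S}\big(g_i-\partial_iG(y^+)\big)-\sum_{j\in S\setminus S'}\big(\partial_jG(y^-)-g_j\big). \tag{2}$$

All terms of the two sums are non-negative. The quantity $g_i-\partial_iG(y^+)$ depends only on $A\setminus\{i\}$. By Lemma 1(b) and multilinearity, the expected contribution of $i$ is at most
$$3\eta\,\mathbb E\big[1_{i\in A}\,(g_i-\partial_iG(y^+))\big]=3\eta\,q_i\,\big(g_i-\partial_iG(\mathbb Ey^+)\big).$$
Put $\gamma=\eta/\tau$, and let $\Gamma$ be the vector of Lemma 3(c) at $\hat y$. By (1), $\mathbb Ey^+\le(1+\gamma)\hat y$. Since $q_i\le\eta x_i$, the contribution of $i$ is at most $3\delta x_i\Gamma_i$.

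In the same way, $\mathbb Ey^-\ge(1-\gamma)\hat y$, and each $j\in S$ contributes at most $3\delta\Gamma_j$. The two sums in (2) thus have total expectation at most
$$\frac{3\delta}{\tau}\langle\hat y,\Gamma\rangle\le18\delta\eta\,\varepsilon^{-7}G(\hat y).$$

For the linear term, Lemma 1(c), Lemma 3(b) and (1) give
$$\mathbb E\langle g,y'-\hat y\rangle\ge\langle g,y-\hat y\rangle-12\delta\eta\,\varepsilon^{-3}G(\hat y).$$

Finally, $|y-\hat y|\le(\delta/\tau)\hat y$, so Lemma 3(d) gives
$$|G(y)-G(\hat y)-\langle g,y-\hat y\rangle|\le6\delta^2\varepsilon^{-7}G(\hat y).$$
Together with Lemma 3(b), this also shows that $G(\hat y)\le2G(y)$. Substituting the three estimates into (2), we obtain
$$\mathbb EG(y')\ge G(y)-36\delta\eta\,\varepsilon^{-7}G(\hat y).$$
The claim follows from $\eta=\varepsilon^9$. ∎

**Lemma 6.** *FAIR-ORDER uses $O(\tau^{-2}\log n)$ rank rounds, and its output satisfies $\mathbb E\,\ell_e(\sigma)\le6\tau$ for every $e$.*

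*Proof.* We first show that every $U\subseteq V$ satisfies
$$\mathbb E\,\mathrm{rk}(\bar Y\cap U)\ge(1-2\tau)\,\bar y(U). \tag{3}$$
Put $W=U\setminus S$. Start from $S\cap U$, and let each $e\in W$ arrive at rate $x_e$. Let $h(s)$ be the expected rank at time $s$. The span of any set $X$ has $x$-mass at most $\mathrm{rk}(X)$, so $h'\ge x(W)-h$. Hence
$$h(2\tau)\ge e^{-2\tau}|S\cap U|+(1-e^{-2\tau})\,x(W)\ge(1-2\tau)\,\bar y(U).$$
The set at time $2\tau$ is stochastically dominated by $\bar Y\cap U$, which proves (3).

Now let $\sigma$ sort by decreasing $\mu_e/\bar y_e$, and put $U_s=\{e:\mu_e/\bar y_e>s\}$. GREEDY keeps $e$ from $\bar Y$ with probability $\bar y_e(1-\ell_e(\sigma))$. By (3),
$$\sum_e\mu_e(1-\ell_e(\sigma))=\int_0^\infty\mathbb E\,\mathrm{rk}(\bar Y\cap U_s)\,ds\ge(1-2\tau)\int_0^\infty\bar y(U_s)\,ds=1-2\tau .$$
So $\langle\mu,\ell(\sigma)\rangle\le2\tau$ in every iteration.

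The estimates of one iteration take one rank round. With polynomially many samples, all estimates have error at most $\tau$, except with probability $\tau$. In that case HEDGE makes the average of each $\ell_e$ at most $5\tau$. Adding the failure probability gives the claim. ∎

### C.2 Proof of Theorem 1

Let $x^0$ be the input. Step 1 produces $x=((1-\varepsilon)x^0)\oplus b$ with $\|b\|_\infty\le\varepsilon$. By Facts 1 and 2, $F(x)\ge(1-\varepsilon)^2F(x^0)$. The loop starts at the point $(1-\tau)x$, where $G$ is at least $(1-2\varepsilon)(1-\tau)F(x)$. It has at most $\ln(1/\tau)/\delta$ iterations. By Lemma 5, its final point $y$ satisfies
$$\mathbb E\,G(y)\ge(1-O(\varepsilon))\,F(x^0). \tag{4}$$

Condition on the final set $S$. The set $Y$ of Step 5 has $\mathbb Ef(Y)=G(y)$. At this point $1-t\le2\tau$, so $uy\le\bar y$.

Fix an order of $V$ unrelated to $\sigma$, and let $Y_{<e}$ be the part of $Y$ that precedes $e$ in it. Put $m_e=\max\{0,f(e\mid Y_{<e})\}$. By submodularity, the output $I\subseteq Y$ satisfies
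$$f(I)\ge f(\emptyset)+\sum_{e\in I}f(e\mid Y_{<e})\ge f(Y)-\sum_{e\in Y\setminus I}m_e .$$

Condition on $\sigma$, on $u$ and on $e\in Y$. The event $e\notin I$ is increasing in $Y$, and it has probability at most $\ell_e(\sigma)$. The variable $m_e$ is decreasing in $Y$. By the Harris inequality, the two are non-positively correlated. Since $\sigma$ is independent of $(u,Y)$, Lemma 6 gives
$$\mathbb E\sum_{e\in Y\setminus I}m_e\le6\tau\,\mathbb E\sum_{e\in Y}m_e .$$

By submodularity, $\sum_{e\in Y}m_e\le f(\{e\in Y:m_e>0\})$. By Fact 3 and Lemma 3(a), this has expectation at most $4\,\mathbb E_uF(uy/2)\le4G(y)/\varepsilon$. Hence $\mathbb Ef(I)\ge(1-24\varepsilon)G(y)$. Together with (4), this proves the guarantee after rescaling $\varepsilon$.

By Lemmas 1 and 6, the number of rounds is $O(\eta^{-6}\log(1/\varepsilon)\log(n/\varepsilon))$. The algorithm never uses $f$, so the guarantee holds for all $f$ at once. ∎

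## D Proof of Lemma 2

### D.1 Additional Lemmas

**Lemma 7.** *Let $z\ge(\varepsilon^2/n)1_V$. CAPPED-STEP$(w,z)$ returns some $v\in P$. Except with an arbitrarily small inverse-polynomial probability, there is a set $Q\subseteq V$ such that:*

*(a) $v\le2z/\varepsilon^2$;*

*(b) $v_e\ge0.9\,z_e/\varepsilon$ for all $e\in Q$;*

*(c) $\langle w,v\rangle\ge(1-\varepsilon)\langle w^+,o\circ1_{V\setminus Q}\rangle-\varepsilon^2\|w\|_\infty$ for all $o\in P$, where $w^+=\max(w,0)$.*

*The matroid version uses one rank round.*

*Proof.* For the first version, let $Q=\{e:v_e=z_e/\varepsilon^2\}$. Then (a) and (b) hold. Let $\tilde o$ be the restriction of $o$ to the coordinates outside $Q$ that have positive weight. For small $s>0$, the point $(1-s)v+s\tilde o$ lies in $P$ and respects the caps. The optimality of $v$ gives $\langle w,v\rangle\ge\langle w,\tilde o\rangle$, which implies (c).

For the matroid version, let $v^*$ be the expected indicator vector of the greedy set. With polynomially many samples, $\|v-v^*\|_\infty\le\varepsilon^2/n$ with high probability, and then $|v-v^*|\le z$. Since $v^*\le z/\varepsilon^2$, we get (a).

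Let $Q$ consist of the elements $e$ with $w_e>0$ and $z_e\le\varepsilon^2$ that, with probability at least $\varepsilon$, are not spanned by their predecessors in $Y$. These elements have $v^*_e\ge z_e/\varepsilon$, which gives (b).

Consider $e\notin Q$ with $w_e>0$. Either $e\in Y$ always, or $e$ is spanned by its predecessors with probability more than $1-\varepsilon$. Call $e$ *covered* if it is spanned by $\{e'\in Y:w_{e'}\ge w_e\}$. In both cases, $e$ is covered with probability at least $1-\varepsilon$.

Let $O\in\mathcal I$. For each $s>0$, the number of covered elements of $O$ with weight above $s$ is at most $\mathrm{rk}(\{e\in Y:w_e>s\})$. The integral of this rank over $s$ is the weight of the greedy set. Taking expectations gives $\langle w,v^*\rangle\ge(1-\varepsilon)\langle w^+,1_{O\setminus Q}\rangle$. This extends to all $o\in P(M)$ by convexity. Replacing $v^*$ by $v$ costs at most $\varepsilon^2\|w\|_\infty$. ∎

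### D.2 Proof of Lemma 2

All iterates lie in $P$ and are at least $(\varepsilon^2/n)1_V$. With probability at least $1-\varepsilon$, all gradient estimates and all calls to CAPPED-STEP succeed. Otherwise we put $Q=V$. This adds at most $\varepsilon$ to $\Pr(e\in Q)$, and at most $\varepsilon\Lambda$ to the error term.

Fix a successful run. Let $Q_k$ be the set of Lemma 7 in iteration $k$. If the algorithm returns $z_k$, we put $Q=Q_k$. Expectations below are over this uniform index $k$.

*Each element is rarely in $Q$.* If $e\in Q_k$, then by Lemma 7(b) its coordinate grows by a factor of at least $1+\beta/(2\varepsilon)$. In any other iteration, it is multiplied by at least $1-\beta$. The coordinate starts at $1/n$ and never exceeds $1$. So if $e$ lies in $K_e$ of the sets $Q_k$, then
$$K_e\frac{\beta}{4\varepsilon}-2\beta K\le\ln n .$$
Since $\beta K\ge\ln(3n)/\varepsilon$, we get $K_e/K\le8\varepsilon+4\varepsilon^2\le9\varepsilon$.

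*The average improvement is small.* Write $g_k=\nabla G(z_k)$. By Lemma 7(a), $|z_{k+1}-z_k|\le(3\beta/\varepsilon^2)z_k$. Lemma 3(d) gives
$$G(z_{k+1})\ge G(z_k)+\beta\langle g_k,\bar v_k-z_k\rangle-54\beta\varepsilon\Lambda .$$
We sum over $k$ and use $0\le G\le\Lambda$ on $P$. This yields
$$\mathbb E\langle g_k,\bar v_k\rangle\le\mathbb E\langle g_k,z_k\rangle+55\varepsilon\Lambda. \tag{5}$$

*Comparison with $o$.* We have $\partial_eG(z_k)\le\partial_eG(0)\le\Lambda$. Also, $G(z_k+\varepsilon1_{\{e\}})\ge0$ gives $\partial_eG(z_k)\ge-\Lambda/\varepsilon$. So $\|g_k\|_\infty\le\Lambda/\varepsilon$.

Let $w$ be the estimate of $g_k$, and put $W_k=\langle w^+,o\circ1_{V\setminus Q_k}\rangle\ge0$. Lemma 7(c) and the accuracy of $w$ give
$$\langle g_k,\bar v_k\rangle\ge(1-2\varepsilon)W_k-O(\varepsilon)\Lambda,\qquad W_k\ge\langle g_k,o\circ1_{V\setminus Q_k}\rangle-\varepsilon\Lambda .$$
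By concavity, $\langle g_k,z_k\rangle\le G(z_k)-G(0)\le\Lambda$. Thus (5) gives $\mathbb EW_k=O(\Lambda)$. Applying (5) once more, we get $\mathbb EW_k\le\mathbb EG(z_k)-G(0)+O(\varepsilon)\Lambda$, and the lemma follows. ∎

## E Proofs of Theorems 2 and 3

Let $o$ maximize $F$ over $P$, and put $\Lambda=F(o)$. Let $y_s$ be the point after stage $s$. Since $P$ is down-closed, $y_s\in s\kappa P$. Also $\|y_s\|_\infty\le1-(1-\kappa)^s$.

*Lemma 2 applies.* Consider stage $s$, condition on $y=y_{s-1}$, and write $y'=y\oplus\kappa uz$. The function $H$ is the multilinear extension of the non-negative submodular function $S\mapsto F(y\oplus\kappa1_S)$. It is at most $\Lambda$ on $P$. Its smoothing $G$ satisfies
$$G(0)=F(y),\qquad G(z)=\mathbb E_uF(y'),\qquad \nabla G(z)=\mathbb E_u\big[\kappa u\,(1_V-y)\circ\nabla F(y')\big].$$
Since $P$ contains the unit vectors, $0\le f\le n\Lambda$. Polynomially many samples, taken in one value round, therefore estimate $\nabla G(z)$ as Lemma 2 requires.

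*The gain of one stage.* Take $Q$ from Lemma 2, and put $o'=o\circ1_{V\setminus Q}$ and $d=(1_V-y)\circ o'$. Then $y'+(1-\kappa)d=y\oplus a$, where $a=\kappa uz+(1-\kappa)o'\in[0,1]^V$. Concavity along $d$ gives
$$(1-\kappa)\langle\nabla F(y'),d\rangle\ge F(y\oplus a)-F(y'). \tag{6}$$

Put $\rho_s=1$ if $f$ is monotone, and $\rho_s=(1-\kappa)^{s-1}$ otherwise. By monotonicity or by Fact 2, $F(y\oplus a)\ge\rho_sF(a)$.

To sample from $a$, draw $O\sim o'$ and $Z\sim uz$, and let each element follow $Z$ with probability $\kappa$ and $O$ otherwise. Given $O$ and $Z$, this deletes elements from $O$ and adds elements to it, independently and with probability at most $\kappa$ each. Two applications of Fact 2 give $F(a)\ge(1-\kappa)^2F(o')$. Applying Fact 2 to $Q$ gives $\mathbb EF(o')\ge(1-10\varepsilon)\Lambda$.

Both $F(o')$ and $F(y')$ lie in $[0,\Lambda]$, and $\varepsilon=\kappa^2$. So (6) implies
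$$\mathbb E\langle\nabla G(z),o'\rangle\ge\kappa\big(\rho_s\Lambda-\mathbb EF(y')\big)-O(\kappa^2)\Lambda .$$

*Summing the stages.* Put $\Phi_s=\mathbb EF(y_s)$. Lemma 2 and the last inequality give $\Phi_s-\Phi_{s-1}\ge\kappa(\rho_s\Lambda-\Phi_s)-O(\kappa^2)\Lambda$. Hence $\Phi_s\ge(1-\kappa)\Phi_{s-1}+\kappa\rho_s\Lambda-O(\kappa^2)\Lambda$, and
$$\Phi_{1/\kappa}\ge\kappa\Lambda\sum_{s=1}^{1/\kappa}(1-\kappa)^{1/\kappa-s}\rho_s-O(\kappa)\Lambda .$$
In the monotone case, the main term is $(1-(1-\kappa)^{1/\kappa})\Lambda\ge(1-1/e)\Lambda$. In the general case, it is $(1-\kappa)^{1/\kappa-1}\Lambda\ge\Lambda/e$.

There are $O(\kappa^{-19}\log n)$ iterations of Algorithm 3 in total. Each uses one value round and, for a matroid, one rank round. Choosing $\kappa$ as a small multiple of the target error proves Theorem 2.

For $P=P(M)$ we have $\Lambda\ge f(\mathrm{OPT})$. Applying Theorem 1 to $y_{1/\kappa}$ proves Theorem 3. ∎

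## F Proof of Theorem 4

For (a), note that $\mathrm{rk}(S)$ is the size of a base of the restriction of $M$ to $S$. For every rank query of a round, we run $O(\log(n/\varepsilon))$ copies of the base algorithm in parallel. One more round checks which outputs are bases. If all copies fail for some query, we return $\emptyset$. This happens with probability at most $\varepsilon$ over the whole run, so it lowers the expected value by at most $\varepsilon f(\mathrm{OPT})$. Each rank round thus becomes $B(n)+1$ independence rounds, and the value rounds do not change.

For (b), we run the approximation algorithm, contract its output, and repeat. Each repetition reduces the expected remaining rank by a constant factor. After $O(\log n)$ repetitions this expectation is at most $1/2$. By Markov's inequality, the union of the outputs is then a base with probability at least $1/2$. ∎
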